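# THE FARKAS–MINKOWSKI PROPERTY IN INFINITE PROGRAMMING: INDEX SETS, RANK, AND THE NUMBER OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas–Minkowski property is the closedness condition that turns asymptotic optimality conditions for infinite programs into Karush–Kuhn–Tucker conditions with finitely many multipliers. We determine the $\sigma$-compact metric index sets $T$ over which a linear inequality system with Lipschitzian coefficients can have this property while its coefficients span an infinite-dimensional space. Such a system exists if and only if some finite power $T^N$ is not a countable union of sets of finite Hausdorff dimension. The least such $N$ equals the least Carathéodory number of the moment cone of such a system, a quantity that bounds the number of multipliers. In particular, every Farkas–Minkowski system with Hölder coefficients indexed by a subset of $\mathbb R^d$ has finite rank, whereas some compact index sets of Hausdorff dimension zero carry Lipschitzian Farkas–Minkowski systems of infinite rank.

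**Key words.** infinite programming, linear infinite inequality systems, Farkas–Minkowski property, KKT conditions, Carathéodory number, Hausdorff dimension, Hilbert cube

**AMS subject classifications.** 90C34, 90C48, 52A07, 28A78

## 1. Introduction

This paper is about the constraint systems of the infinite programs

$$\text{minimize }\ \varphi(p,x)\ \text{ subject to }\ \langle a_t^*,x\rangle\le b_t+\langle c_t^*,p\rangle,\quad t\in T, \tag{1.1}$$

where $p$ and $x$ range over Banach spaces $P$ and $X$. With $Z:=P\times X$, $z:=(p,x)$, and $e_t:=(-c_t^*,a_t^*)\in Z^*$, the constraints read

$$\langle e_t,z\rangle\le b_t,\quad t\in T. \tag{1.2}$$

Cánovas, López, Mordukhovich, and Parra [2] obtained necessary optimality conditions for (1.1) in terms of the weak* closure of the *second moment cone*

$$K:=\operatorname{cone}\{(e_t,b_t)\mid t\in T\}\subset Z^*\times\mathbb R. \tag{1.3}$$

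System (1.2) has the *Farkas–Minkowski* (FM) *property* if $K$ is weak* closed. In that case their conditions at a local minimizer $\bar z$ take the *Karush–Kuhn–Tucker* (KKT) form

$$z^*+\sum_{t\in T(\bar z)}\lambda_te_t=0,\qquad \lambda_t\ge0,\quad \lambda_t\neq0\ \text{ for only finitely many }t. \tag{1.4}$$

Here $z^*$ is a lower or upper subgradient of $\varphi$, and $T(\bar z)$ is the set of active indices. See [4, 5, 11] for other uses of this property and of its nonlinear versions.

The last result of [2], Proposition 5.3, says that a certain model of water reservoirs has the FM property only when time is restricted to a finite set. Its proof counts the jumps of sums of Dirac measures and is specific to that model. The sufficient conditions in [2, Corollary 3.5] and [11, Proposition 3.9] assume a finite index set or a finite-dimensional space. In all these cases the FM property comes with finiteness of the *rank* $\dim\operatorname{span}\{e_t\mid t\in T\}$. The constraints then involve only finitely many linear functionals of $z$, so they are essentially semi-infinite.

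FM systems of infinite rank do exist. One can list all the linear inequalities valid on a ball, or use a curve that fills a Hilbert cube as in [3, Remark 17]. This leads to our question: *over which index sets can a system with regular coefficients have both the FM property and infinite rank, and how many multipliers does it then require?*

Let $K_N$ consist of the nonnegative combinations of at most $N$ generators in (1.3). The *Carathéodory number* of (1.2) is the least $N$ with $K=K_N$, and it is $\infty$ if there is no such $N$. For an FM system it bounds the number of nonzero multipliers needed in (1.4), because (1.4) comes from expanding $-(z^*,\langle z^*,\bar z\rangle)\in K$ in these generators.

Call a metric space *thin* if it is a countable union of sets of finite Hausdorff dimension. Define the *critical power* of a metric space $T$ by

$$\chi(T):=\min\{N\in\mathbb N\mid T^N\text{ is not thin}\},\qquad \min\emptyset:=\infty. \tag{1.5}$$

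Our main result, Theorem 4.1, states that a $\sigma$-compact metric space $T$ carries an FM system of infinite rank with Lipschitzian coefficients *if and only if* $\chi(T)<\infty$. In that case the least Carathéodory number of such systems is *exactly* $\chi(T)$.

The necessity part holds for every metric space $T$ and requires only a weak form of Hölder continuity. Countable spaces and subsets of $\mathbb R^d$ have $\chi(T)=\infty$, so the failure found in [2] is shared by all Hölder systems of infinite rank indexed by time or space. Powers cannot be omitted from (1.5): every finite value $\chi(T)\ge2$ is attained by a compact space of Hausdorff dimension zero.

The paper is organized as follows. Section 2 provides two tools from geometric measure theory. Section 3 proves the necessity part and derives exact criteria for the FM property and for (1.4). Section 4 constructs FM systems of infinite rank by representing a Hilbert cube as the set of $N$-term averages of a Lipschitzian image of $T$. Section 5 treats particular index sets. Sections 3 and 4 end with comparisons to earlier work.

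Throughout, $T$ is a nonempty metric space, products carry the maximum metric, $B(t,r)$ is a closed ball, and all measures are Borel. We write $\operatorname{cone}$ for the convex conic hull including the origin, $\dim_H$ for Hausdorff dimension [9], and $\operatorname{Lip}$ for the Lipschitz constant. The *strong Slater condition* (SSC) means that $\sup_t(\langle e_t,\widehat z\rangle-b_t)<0$ for some $\widehat z\in Z$. For a measure $\nu$ on a metric space and $\rho>0$, put

$$[\nu]_\rho:=\sup\{\nu(E)\mid E\text{ is Borel},\ \operatorname{diam}E\le\rho\}.$$

## 2. Measures on metric spaces

The first lemma is of Frostman type. A corresponding dichotomy for Hausdorff gauges is due to Sion and Sjerve [15]; see also [16, Lemma 3.5]. We need a measure rather than a gauge, and we give a direct proof using weighted covers in the manner of Howroyd [6].

**Lemma 2.1** (measures of infinite dimension). *If a compact metric space $Y$ is not thin, then it carries a probability measure $\mu$ such that*

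$$[\mu]_\rho=o(\rho^s)\quad\text{as }\rho\downarrow0\quad\text{for every }s>0. \tag{2.1}$$

*Every measure satisfying* (2.1) *vanishes on thin Borel sets.*

*Proof.* The last assertion follows from the definition of Hausdorff dimension.

For each $l\in\mathbb N$, choose a finite family $\mathcal B_l$ of open balls of radius $2^{-l}$ such that every set of diameter at most $2^{-l-1}$ lies in one of them. A *weight* is a function $w\ge0$ on the disjoint union of these families. Given a sequence $\omega=(\omega_l)$ of positive integers, put

$$\widehat w(y):=\sum_{B\ni y}w_B,\qquad \|w\|_\omega:=\sum_l2^{-l\omega_l}\sum_{B\in\mathcal B_l}w_B.$$

We identify an integer with the corresponding constant sequence. We first show that, for $s\in\mathbb N$,

$$\|w\|_s<\infty\ \Longrightarrow\ \dim_H\{\widehat w=\infty\}<\infty. \tag{2.2}$$

Let $Y_l$ be the set where the balls of $\mathcal B_l$ contribute at least $2^{-l}$ to $\widehat w$. None of these balls contains two points at distance at least $2^{1-l}$. Taking a maximal $2^{1-l}$-separated subset, we cover $Y_l$ by at most $2^{l(s+1)}\|w\|_s$ balls of radius $2^{1-l}$. A point with $\widehat w=\infty$ belongs to infinitely many $Y_l$. Hence these points form a set of zero $(s+2)$-dimensional Hausdorff measure, which proves (2.2).

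Call $w$ *admissible* if $\widehat w\ge1$ outside a thin set, and let $\Phi(\omega)$ be the infimum of $\|w\|_\omega$ over admissible weights. Clearly $\Phi(\omega)\le\Phi(1)<\infty$. Also $\Phi(1)>0$. Otherwise we could add admissible weights $w^j$ with $\|w^j\|_1\le2^{-j}$ and conclude from (2.2) that $Y$ is thin.

Suppose that $\omega$ is bounded by $s\in\mathbb N$, and obtain $\omega^j$ by adding $1$ to all entries with $l\ge j$. The numbers $\Phi(\omega^j)$ are nondecreasing in $j$ and do not exceed $\Phi(\omega)$. We claim that

$$\lim_j\Phi(\omega^j)=\Phi(\omega). \tag{2.3}$$

Take admissible $w^j$ with $\|w^j\|_{\omega^j}\le\Phi(\omega^j)+1/j$. The numbers $\|w^j\|_{s+1}$ are bounded, so a subsequence converges pointwise to a weight $w$. Fatou's lemma gives $\|w\|_\omega\le\lim_j\Phi(\omega^j)$.

Along this subsequence the weights $v^j:=|w^j-w|$ tend to zero pointwise and are bounded in $\|\cdot\|_{s+1}$. Since each $\mathcal B_l$ is finite, $\|v^j\|_{s+2}\to0$. Pass to a further subsequence for which these norms are summable, and apply (2.2) to $\sum_jv^j$. It follows that $\widehat{v^j}\to0$ outside a thin set. Thus $w$ is admissible, and (2.3) holds.

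Put $c:=\Phi(1)/2$. By (2.3) we can choose $j_1<j_2<\cdots$ so that each sequence $l\mapsto1+\#\{i\le k\mid j_i\le l\}$ has $\Phi>c$. Let $\omega$ be the limit of these sequences as $k\to\infty$. Then $\omega_l\to\infty$, and by homogeneity

$$\|w\|_\omega\ge c\min_Y\widehat w\quad\text{for every finitely supported weight }w. \tag{2.4}$$

Fix $L\in\mathbb N$. The vectors $(\mu(B))_{B\in\mathcal B_l,\,l\le L}$ of probability measures $\mu$ form a polytope. This polytope meets the set defined by $x_B\le c^{-1}2^{-l\omega_l}$ for $B\in\mathcal B_l$ and $l\le L$, since strict separation would give a weight violating (2.4).

Choose such a measure for each $L$, and let $\mu$ be a weak* cluster point. The balls are open, so $\mu(B)\le c^{-1}2^{-l\omega_l}$ for all $l$ and $B\in\mathcal B_l$. This implies (2.1). ∎

The next lemma moves a measure onto separated clusters in one coordinate at a small cost in the exponent. Its proof is a ball-growing argument of the kind used by Leighton and Rao [8]. The form of the estimate comes from the ultrametric skeletons of Mendel and Naor [10].

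**Lemma 2.2** (separation in one coordinate). *Let $\nu$ be a probability measure on a product $T_1\times\dots\times T_N$ of compact metric spaces, and let $\lambda$ be its $i$th marginal. Let $\sigma>0$, and let $m\ge2$ be an integer. Then there are finitely many Borel sets $C_j\subset T_i$ at mutual distances at least $\sigma$ and a probability measure $\nu'\ll\nu$, concentrated on $\{t_i\in\bigcup_jC_j\}$, such that*

$$\nu'\{t_i\in C_j\}\le[\lambda]_{2(m+1)\sigma}\ \text{ for all }j,\qquad [\nu']_\rho\le[\nu]_\rho^{1-1/m}\ \text{ for }\rho\le\sigma. \tag{2.5}$$

*Proof.* Start with $S_1:=T_i$. If $\lambda(S_j)>0$, let $\tau_j$ maximize the upper semicontinuous function $\tau\mapsto\lambda(S_j\cap B(\tau,\sigma))$, and denote the maximum by $s_j>0$.

The masses of $S_j\cap B(\tau_j,k\sigma)$, $k=1,\dots,m+1$, are nondecreasing and lie in $[s_j,1]$. Hence for some $k\le m$ the sets

$$C_j:=S_j\cap B(\tau_j,k\sigma),\qquad D_j:=S_j\cap B(\tau_j,(k+1)\sigma)$$

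satisfy $\lambda(D_j)\le s_j^{-1/m}\lambda(C_j)$. Continue with $S_{j+1}:=S_j\setminus D_j$.

Points of different sets $C_j$ are more than $\sigma$ apart. By compactness the process stops, and so $\sum_j\lambda(D_j)=1$. Define

$$\nu'(E):=\sum_j\frac{\lambda(D_j)}{\lambda(C_j)}\,\nu(E\cap\{t_i\in C_j\}).$$

Then $\nu'\{t_i\in C_j\}=\lambda(D_j)$, which gives the first estimate. A set $E$ of diameter at most $\sigma$ meets $\{t_i\in C_j\}$ for at most one $j$, and the $\nu$-mass of that intersection is at most $s_j$. Therefore

$$\nu'(E)\le s_j^{-1/m}\min\{s_j,\nu(E)\}\le\nu(E)^{1-1/m}.\qquad∎$$

## 3. Necessary conditions for the Farkas–Minkowski property

The mapping $t\mapsto\delta_t$ that describes pointwise constraints is not norm continuous, so we test regularity on individual vectors.

We say that (1.2) is *weakly Hölder* if there are $\alpha\in(0,1]$ and a set $D\subset Z$ with the following two properties:

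- $D$ separates the points of $\operatorname{span}\{e_t\mid t\in T\}$;
- for each $z\in D$, the space $T$ is a countable union of sets on each of which $t\mapsto\langle e_t,z\rangle$ is $\alpha$-Hölder.

The sets and the Hölder constants may depend on $z$, but $\alpha$ may not. Nothing is required of $b_t$. Denote by $W_N$ the set of linear combinations of at most $N$ vectors $e_t$.

**Theorem 3.1** (closed convex sets generated by weakly Hölder systems). *Let* (1.2) *be weakly Hölder. Let $C\subset Z^*\times\mathbb R$ be norm closed and convex, and suppose that its projection $C_0$ on $Z^*$ is infinite-dimensional. Then*

$$C_0\not\subset\bigcup_{N<\chi(T)}W_N.$$

*Proof.* Suppose that the inclusion holds. Choose $w_0,w_1,\ldots\in C$ so that the projections $v_k$ of $w_k-w_0$, $k\ge1$, are linearly independent, and let $v_0$ be the projection of $w_0$. Put $\varepsilon_k:=2^{-k}/(1+\|w_k-w_0\|)$. Closedness and convexity of $C$ give

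$$\Gamma(\theta):=v_0+\sum_k\theta_k\varepsilon_kv_k\in C_0\quad\text{for all }\theta\in[0,1]^{\mathbb N}.$$

Equip $[0,1]^{\mathbb N}$ with the product of Lebesgue measures. By (1.5), the set $C_0$ is covered by countably many sets

$$W(A):=\Big\{\sum_{i=1}^N\lambda_ie_{t_i}\ \Big|\ (t_1,\dots,t_N)\in A,\ \lambda\in\mathbb R^N\Big\}$$

with $N\in\mathbb N$, $A\subset T^N$, and $\dim_HA<\infty$. We reach a contradiction by showing that each $\Gamma^{-1}(W(A))$ is null.

Fix $s>\dim_HA$ and an integer $m\ge N+s/\alpha$. Since $v_1,\dots,v_m\in\operatorname{span}\{e_t\}$, there are $z_1,\dots,z_m\in D$ such that

$$\pi(z^*):=(\langle z^*,z_1\rangle,\dots,\langle z^*,z_m\rangle)$$

is injective on $\operatorname{span}\{v_1,\dots,v_m\}$. By intersecting the covers associated with $z_1,\dots,z_m$ with each other and with balls, write $T$ as a countable union of bounded sets on which $t\mapsto\pi(e_t)$ is $\alpha$-Hölder, hence bounded. Let $A'$ be the part of $A$ in a product of $N$ such sets, and let $\Lambda\subset\mathbb R^N$ be a bounded cube.

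Given $\varepsilon>0$, cover $A'$ by subsets $E_j$ with $\operatorname{diam}E_j\le\rho_j$, where $0<\rho_j\le1$ and $\sum_j\rho_j^s\le\varepsilon$. For each $j$, divide $\Lambda$ into $O(\rho_j^{-\alpha N})$ cubes of side at most $\rho_j^\alpha$. The mapping

$$(t_1,\dots,t_N,\lambda)\mapsto\sum_i\lambda_i\pi(e_{t_i})$$

takes the product of $E_j$ with any of these cubes to a set of diameter $O(\rho_j^\alpha)$. Thus the image of $A'\times\Lambda$ has outer Lebesgue measure

$$O\Big(\sum_j\rho_j^{\alpha(m-N)}\Big)=O(\varepsilon).$$

Consequently $\pi(W(A))$ lies in a Borel null subset of $\mathbb R^m$. For fixed $\theta_{m+1},\theta_{m+2},\dots$, the mapping $(\theta_1,\dots,\theta_m)\mapsto\pi(\Gamma(\theta))$ is affine and invertible. By Fubini's theorem, $\Gamma^{-1}(W(A))$ is null. ∎

Recall that the *Fréchet upper subdifferential* $\widehat\partial^+\varphi(\bar z)$ of a function finite at $\bar z$ consists of all $z^*$ with

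$$\varphi(z)\le\varphi(\bar z)+\langle z^*,z-\bar z\rangle+o(\|z-\bar z\|).$$

This set is convex and norm closed. The upper KKT conditions in [2, Theorem 4.1] assert (1.4) for all of its elements.

**Theorem 3.2** (finite multipliers and finite rank). *Let* (1.2) *be weakly Hölder.*

(i) *If the system has the FM property and infinite rank, then $\chi(T)<\infty$, and its Carathéodory number is at least $\chi(T)$.*

(ii) *Let $\chi(T)=\infty$, and let $\bar z$ be feasible. If* (1.4) *holds for every $z^*\in Z^*$ whose minimum over* (1.2) *is attained at $\bar z$, then $\operatorname{span}\{e_t\mid t\in T(\bar z)\}$ is finite-dimensional.*

(iii) *Let $\chi(T)=\infty$, and let $\varphi$ be finite at a feasible point $\bar z$. If* (1.4) *holds for every $z^*\in\widehat\partial^+\varphi(\bar z)$, then $\widehat\partial^+\varphi(\bar z)$ lies in a finite-dimensional subspace.*

*Proof.* For (i), apply Theorem 3.1 to $C=K$. Its projection lies in $\bigcup_NW_N$, and it lies in $W_N$ if $K=K_N$.

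For (ii), take $C=C_0\times\{0\}$, where $C_0$ is the normal cone to the feasible set at $\bar z$. This cone is closed and convex, contains the active vectors $e_t$, and lies in $\bigcup_NW_N$ by assumption.

For (iii), take $C=(-\widehat\partial^+\varphi(\bar z))\times\{0\}$. ∎

Under the customary compactness and Slater assumptions, the rank conditions are also sufficient.

**Corollary 3.3** (rank criteria). *Let $T$ be compact with $\chi(T)=\infty$, for example a compact subset of $\mathbb R^d$. Assume that* (1.2) *is weakly Hölder and satisfies the SSC, and that $t\mapsto(e_t,b_t)$ is weak\* continuous.*

(i) *The FM property holds if and only if the rank is finite.*

(ii) *At a feasible point $\bar z$, condition* (1.4) *holds for all continuous linear costs minimized at $\bar z$ if and only if the active vectors $e_t$ span a finite-dimensional space.*

*Proof.* Necessity follows from Theorem 3.2. Sufficiency is classical; we include the argument. A compact subset of a finite-dimensional space on which some linear functional is negative generates a closed cone. In (i), the SSC provides such a functional, namely $(\widehat z,-1)$. In (ii), the functional $\widehat z-\bar z$ shows that $G:=\operatorname{cone}\{e_t\mid t\in T(\bar z)\}$ is weak* closed.

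Suppose that a normal vector $v$ at $\bar z$ is not in $G$. Separation gives $h\in Z$ with $\langle v,h\rangle>0\ge\langle e_t,h\rangle$ for all active $t$. After adding a small positive multiple of $\widehat z-\bar z$ to $h$, we have $\langle v,h\rangle>0$ and $\langle e_t,h\rangle<0$ on an open neighborhood of $T(\bar z)$.

On the compact complement of this neighborhood, the slacks at $\bar z$ are bounded away from zero and $\langle e_t,h\rangle$ is bounded. Thus $\bar z+\tau h$ is feasible for small $\tau>0$, contradicting normality of $v$. ∎

*Remark 3.4* (comparison with known results). For countable $T$, the finite rank conclusion is a familiar consequence of Baire's theorem. For finite rank and smooth data on $\mathbb R^d$, di Dio and Schmüdgen [3, Proposition 23 and Theorem 27] use Sard's theorem to bound the Carathéodory number below by the rank divided by $d+1$. Our covering estimate is a Hölder version of their dimension count.

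That count alone does not give Theorem 3.2, because the FM property does not bound the number of terms; see Example 5.4. Product measures on embedded cubes, a standard device [1, Chapter 6], allow all values of $N$ to be treated together.

The nonlinear FM constraint qualification of Mordukhovich and Nghia [11, Definition 3.8] for inequalities $g_t(x)\le0$ is the FM property of their linearization at $\bar x$. If $T\subset\mathbb R^d$ and this linearization is weakly Hölder, that qualification therefore forces the gradients $\nabla g_t(\bar x)$ to span a finite-dimensional space.

## 4. Farkas–Minkowski systems of infinite rank

We now show that both restrictions in Theorem 3.2(i) are exact for every $\sigma$-compact index set.

**Theorem 4.1** (characterization of index sets and of the number of multipliers). *Let $T$ be a $\sigma$-compact metric space, and let $X$ be an infinite-dimensional Banach space. The following are equivalent:*

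(a) *$\chi(T)<\infty$.*

(b) *There is a Lipschitzian mapping $t\mapsto a_t^*\in X^*$ such that the system*

$$\langle a_t^*,x\rangle\le p,\quad t\in T,\qquad (p,x)\in\mathbb R\times X, \tag{4.1}$$

*has the FM property and infinite rank.*

(c) *In some Banach space there is a weakly Hölder FM system of infinite rank indexed by $T$.*

*When these conditions hold, the least Carathéodory number among the systems in* (b), *and also among those in* (c), *equals $\chi(T)$.*

System (4.1) always satisfies the SSC, and all its constraints are active at the origin. If it has the FM property, its Carathéodory number is thus exactly the number of multipliers needed to certify all linear costs minimized at the origin.

The existence assertion rests on the following result.

**Theorem 4.2** (Hilbert cubes as averages of Lipschitzian images). *Let $T$ be a $\sigma$-compact metric space with $N:=\chi(T)<\infty$. Then there are numbers $\eta_k>0$ and functions $f_k\colon T\to[0,2\eta_k]$ with $\sum_k(\eta_k+\operatorname{Lip}f_k)<\infty$ such that $f:=(f_k)$ satisfies*

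$$Q:=\prod_{k\in\mathbb N}[0,2\eta_k]=\Big\{\frac1N\sum_{i=1}^Nf(t_i)\ \Big|\ t_1,\dots,t_N\in T\Big\}. \tag{4.2}$$

We produce the digits of a prescribed point of $Q$ one scale at a time. At a given scale only one of the points $t_1,\dots,t_N$ may have enough freedom to encode a digit, and which one it is may depend on the earlier digits. Lemma 4.3 lets that point contribute the digit while the others contribute zero. To reach the faces of $Q$, all $N$ points must also agree on a coarse position, which is arranged in Lemma 4.4.

In both lemmas, $T_1,\dots,T_N$ are pairwise disjoint compact subsets of $T$, and $\nu_1,\dots,\nu_M$ are probability measures on $Y:=T_1\times\dots\times T_N$. Repetitions among these measures are allowed.

**Lemma 4.3** (selection at a prescribed scale). *Let $r\le2^{-5}$ be an integer power of $2$ with $\operatorname{dist}(T_i,T_j)\ge r$ for $i\ne j$. Put $H:=16N^2M^2$, and suppose that $[\nu_q]_r\le H^{-N}$ for all $q$. Then there are indices $i(q)$, functions $\psi_q\colon T\to[0,1]$ with $\operatorname{Lip}\psi_q\le2r^{-2}$, and probability measures $\nu_q'\ll\nu_q$ such that:*

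(i) *on $\operatorname{supp}\nu_q'$ we have $\psi_q(t_{i(q)})=1$ and $\psi_{q'}(t_j)=0$ for all $(q',j)\ne(q,i(q))$;*

(ii) *$[\nu_q']_\rho\le H[\nu_q]_\rho^{1-16r}$ for all $\rho\le r^2$.*

*Proof.* Put $L:=2NM^2$ and $\theta:=1/(4NL)=2/H$. Fix $q$, let $\lambda_1,\dots,\lambda_N$ be the marginals of $\nu_q$, and consider the Borel sets

$$V_i:=\{t\in T_i\mid\lambda_i(B(t,r/4))>\theta\}.$$

A subset of $V_i$ with mutual distances greater than $r/2$ has at most $1/\theta$ points. Hence $V_i$ is covered by at most $1/\theta$ balls of radius $r/2$, and

$$\nu_q(V_1\times\dots\times V_N)\le\theta^{-N}[\nu_q]_r\le1/2.$$

We can therefore choose $i=i(q)$ with $\nu_q\{t_i\notin V_i\}\ge1/(2N)$. Condition $\nu_q$ on this event. The resulting measure is at most $2N\nu_q$, and its $i$th marginal $\lambda$ satisfies $[\lambda]_{r/4}\le2N\theta=1/(2L)$.

Apply Lemma 2.2 to this measure with $\sigma=r^2$ and $m=1/(16r)$. Since $2(m+1)\sigma\le r/4$, each resulting cluster has mass at most $1/(2L)$ under the new measure. By collecting clusters successively, form $L$ disjoint unions $U_{q,1},\dots,U_{q,L}$, each with mass in $[1/(2L),1/L)$. Conditioning the new measure on $\{t_i\in U_{q,\ell}\}$ gives $\nu_{q,\ell}\ll\nu_q$ with

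$$[\nu_{q,\ell}]_\rho\le2L\,(2N[\nu_q]_\rho)^{1-16r}\le\frac H2[\nu_q]_\rho^{1-16r},\qquad\rho\le r^2. \tag{4.3}$$

Define

$$\psi_{q,\ell}(t):=\max\{0,\,1-2r^{-2}\operatorname{dist}(t,U_{q,\ell})\}.$$

This function equals $1$ on $U_{q,\ell}$ and vanishes on $T_j$ for $j\ne i(q)$. For fixed $q$, the sets $U_{q,\ell}$ are at mutual distances at least $r^2$. Thus at each $t\in T$ at most one of $\psi_{q,1},\dots,\psi_{q,L}$ is positive.

Now choose $\ell(1),\dots,\ell(M)$ independently and uniformly in $\{1,\dots,L\}$. Each term of

$$\sum_{q\ne q'}\ \sum_{j=1}^N\nu_{q,\ell(q)}\{\psi_{q',\ell(q')}(t_j)>0\}$$

has expectation at most $1/L$. Hence for some choice the sum is at most $NM^2/L=1/2$.

Fix this choice and put $\psi_q:=\psi_{q,\ell(q)}$. Let $\nu_q'$ be $\nu_{q,\ell(q)}$ conditioned on the event that $\psi_{q'}(t_j)=0$ for all $q'\ne q$ and all $j$. This event has probability at least $1/2$, so (ii) follows from (4.3). The equalities in (i) hold $\nu_q'$-almost everywhere, and by continuity they hold on the support. ∎

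**Lemma 4.4** (simultaneous selection in all coordinates). *Suppose that all the marginals of $\nu_1,\dots,\nu_M$ are nonatomic, and put $J:=\{-2,-1,0,1\}$. Then there is a Lipschitzian function $\gamma\colon T\to[-2,1]$ such that*

$$\nu_q\{\gamma(t_i)=h_i,\ i=1,\dots,N\}\ge5^{-N}\quad\text{for all }q\text{ and all }h\in J^N.$$

*Proof.* By Lyapunov's convexity theorem [12, Theorem 5.5], finitely many finite nonatomic measures can be halved by one measurable set. Halve the space, halve both parts, and use inner regularity. For any such family of measures on $T_i$, this gives four disjoint compact sets, each carrying at least one fifth of every measure.

We construct compact sets $F_{i,h}\subset T_i$, $h\in J$, successively for $i=1,\dots,N$. At step $i$, apply the preceding observation to the $i$th marginals of the restrictions of all $\nu_q$ to all the events

$$\{t_1\in F_{1,h_1},\dots,t_{i-1}\in F_{i-1,h_{i-1}}\}.$$

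Then every product $F_{1,h_1}\times\dots\times F_{N,h_N}$ has $\nu_q$-measure at least $5^{-N}$. The $4N$ compact sets are pairwise disjoint, so the function equal to $h$ on $F_{i,h}$ is Lipschitzian on their union. Extend it to a Lipschitzian function on $T$ and truncate to $[-2,1]$. ∎

*Proof of Theorem 4.2.* We proceed in five steps.

*Step 1: the initial measure.* The subsets of $T^N$ given by $t_i=t_j$ for some fixed $i\ne j$, or by fixing one coordinate, are isometric to $T^{N-1}$. (For $N=1$ we read $T^0$ as a point.) They are thin by minimality of $N$.

Since $T$ is $\sigma$-compact, the tuples with distinct coordinates form a countable union of products of pairwise disjoint compact sets. One such product $Y=T_1\times\dots\times T_N$ is not thin. Let $\mu$ be the measure on $Y$ given by Lemma 2.1. It vanishes on thin Borel sets, so every measure $\nu\ll\mu$ has nonatomic marginals.

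Choose an integer power $r_1\le2^{-8}$ of $2$ that does not exceed the distances between the sets $T_i$ and satisfies

$$[\mu]_\rho\le\rho^{192N^2}\quad\text{for }\rho\le r_1. \tag{4.4}$$

Put $r_{n+1}:=r_n^2$, and note that $r_1\cdots r_n\ge r_n^2$. The digit sets

$$\Delta_n:=\{0,\ r_{n+3},\ 2r_{n+3},\ \dots,\ r_{n+2}-r_{n+3}\}$$

have $r_n^{-4}$ elements. For each $m$, every number in $[0,r_{m+2}]$ has an expansion $\sum_{n\ge m}d_n$ with $d_n\in\Delta_n$.

*Step 2: the recursion.* We construct finite indexed families $\mathcal M_n$ of probability measures that are absolutely continuous with respect to $\mu$, starting with $\mathcal M_1:=\{\mu\}$.

At stage $n$, apply Lemma 4.4 to $\mathcal M_n$ and call the resulting function $\gamma_n$. By (2.1), there is an integer $m_n>n$ such that $\eta_n:=r_{m_n+2}$ satisfies

$$\eta_n\operatorname{Lip}\gamma_n\le2^{-n},\qquad[\mu]_\rho\le\rho^{192N(N+n)}\ \text{ for }\rho\le r_{m_n}. \tag{4.5}$$

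The coordinates of $Q$ that receive a digit at this stage form the set $I_n:=\{k<n\mid m_k\le n\}$. Its cardinality $\kappa_n$ is nondecreasing in $n$. We have

$$[\mu]_{r_n}\le r_n^{192N(N+\kappa_n)}. \tag{4.6}$$

This follows from (4.4) if $I_n$ is empty. Otherwise it follows from (4.5) for the index $\max I_n\ge\kappa_n$.

Consider all triples $q=(\nu,h,d)$ with $\nu\in\mathcal M_n$, $h\in J^N$, and $d=(d_k)_{k\in I_n}\in\Delta_n^{I_n}$, and let $M_n$ be their number. Let $\nu_q$ be $\nu$ conditioned on $\{\gamma_n(t_i)=h_i,\ i=1,\dots,N\}$, so that $\nu_q\le5^N\nu$.

Apply Lemma 4.3 to these $M_n$ measures with $r=r_n$; its hypothesis is verified in Step 3. Let $\mathcal M_{n+1}$ be the family $(\nu_q')$, and define

$$y_{k,n}:=\max_{q=(\nu,h,d)}d_k\psi_q,\qquad k\in I_n.$$

These functions satisfy

$$0\le y_{k,n}\le r_{n+2}-r_{n+3},\qquad\operatorname{Lip}y_{k,n}\le2r_{n+2}r_n^{-2}=2r_{n+1}. \tag{4.7}$$

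For $q=(\nu,h,d)$ we have $\operatorname{supp}\nu_q'\subset\operatorname{supp}\nu$, and on $\operatorname{supp}\nu_q'$

$$\gamma_n(t_i)=h_i\ \text{ for all }i,\qquad\sum_{i=1}^Ny_{k,n}(t_i)=d_k\ \text{ for all }k\in I_n. \tag{4.8}$$

*Step 3: the recursion can always be continued.* Counting triples gives

$$4^N\le M_n=\prod_{j\le n}4^Nr_j^{-4\kappa_j}\le r_n^{-8(N+\kappa_n)}.$$

Put $H_n:=16N^2M_n^2$, $A_1:=1$, and $A_{n+1}:=5^NH_nA_n$. Since $16N^25^N\le256^N\le M_n^4$, we obtain

$$A_{n+1}\le\prod_{j\le n}M_j^6\le r_n^{-96(N+\kappa_n)}. \tag{4.9}$$

Also put $\beta_n:=\prod_{j<n}(1-16r_j)$, so that $\beta_n\ge1-32r_1\ge1/2$. We prove by induction that

$$[\nu]_\rho\le A_n[\mu]_\rho^{\beta_n}\quad\text{for }\nu\in\mathcal M_n\text{ and }\rho\le r_n. \tag{4.10}$$

This is clear for $n=1$. If it holds at stage $n$, then (4.6) and (4.9) yield

$$H_n^N[\nu_q]_{r_n}\le H_n^N5^NA_n[\mu]_{r_n}^{1/2}\le A_{n+1}^N[\mu]_{r_n}^{1/2}\le1.$$

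Thus Lemma 4.3 applies at this stage. For $\rho\le r_{n+1}$, its conclusion (ii) gives

$$[\nu_q']_\rho\le H_n\big(5^NA_n[\mu]_\rho^{\beta_n}\big)^{1-16r_n}\le A_{n+1}[\mu]_\rho^{\beta_{n+1}},$$

which completes the induction.

*Step 4: the mapping.* Define

$$y_k:=\sum_{n\ge m_k}y_{k,n},\qquad f_k:=|\eta_k\gamma_k+y_k|.$$

By (4.7), $0\le y_k\le\eta_k$ and $\operatorname{Lip}y_k\le4r_{m_k+1}$. Since $-2\le\gamma_k\le1$, the function $f_k$ maps $T$ into $[0,2\eta_k]$. By (4.5), $\operatorname{Lip}f_k\le2^{-k}+4r_{m_k+1}$. The required summability follows from $m_k>k$. The inclusion "$\supset$" in (4.2) holds because $Q$ is convex.

*Step 5: every point of $Q$ is an average.* Fix $\xi\in Q$. For each $k$, choose $u_k\in[0,\eta_k]$ and $h^k\in J^N$ as follows.

- If $\xi_k\le\eta_k$, write $N\xi_k=j\eta_k+u_k$ with an integer $0\le j<N$. Let $h^k$ have $j$ entries equal to $1$ and the others equal to $0$.
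- If $\xi_k>\eta_k$, write $N\xi_k=(N+j)\eta_k-u_k$ with an integer $1\le j\le N$. Let $h^k$ have $j$ entries equal to $-2$ and the others equal to $-1$.

Expand $u_k=\sum_{n\ge m_k}d_{k,n}$ with $d_{k,n}\in\Delta_n$. Starting from $\nu^1:=\mu$, let $\nu^{n+1}\in\mathcal M_{n+1}$ correspond to the triple $(\nu^n,h^n,(d_{k,n})_{k\in I_n})$.

The supports of these measures are nonempty, compact, and nested, so they have a common point $(t_1,\dots,t_N)$. By (4.8),

$$\gamma_k(t_i)=h_i^k,\qquad\sum_iy_k(t_i)=u_k\quad\text{for all }k.$$

In the first case $f_k(t_i)=\eta_kh_i^k+y_k(t_i)$. In the second case $f_k(t_i)=\eta_k|h_i^k|-y_k(t_i)$. In both cases $\sum_if_k(t_i)=N\xi_k$, which proves (4.2). ∎

*Proof of Theorem 4.1.* Clearly (b) implies (c). Theorem 3.2(i) shows that (c) implies (a) and gives the lower bound for the Carathéodory number.

Assume (a), put $N:=\chi(T)$, and take $f$ from Theorem 4.2. Choose linearly independent unit vectors $x_k^*\in X^*$, and define

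$$a_t^*:=\sum_kf_k(t)x_k^*,\qquad C:=\Big\{\sum_k\xi_kx_k^*\ \Big|\ \xi\in Q\Big\}.$$

The mapping $t\mapsto a_t^*$ is Lipschitzian. The set $C$ is convex and norm compact, and it contains every $\eta_kx_k^*$. By (4.2), the second moment cone of (4.1) is

$$K=K_N=\{\lambda(-1,a^*,0)\mid\lambda\ge0,\ a^*\in C\}.$$

In particular, the rank is infinite. Along a weak* convergent net in $K$ the scalars $\lambda$ converge, and the points $a^*$ have a subnet converging in $C$. Hence $K$ is weak* closed. This proves (b) with Carathéodory number at most $N$. ∎

*Remark 4.5* (comparison with mappings onto cubes). Keleti, Máthé, and Zindulka [7] proved that a compact metric space of Hausdorff dimension greater than $k$ has a Lipschitzian mapping onto $[0,1]^k$. Under a mild doubling condition, Zindulka [16] characterized the existence of nearly Lipschitzian mappings onto $[0,1]^k$ through countable decompositions into sets of smaller dimension. For $N=1$, Theorem 4.2 is a Hilbert cube counterpart of these results.

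For $N\ge2$, an arbitrary Lipschitzian surjection from $T^N$ would not suffice. It must be an average of one function of the individual coordinates, and that function must itself take values in the cube. Lemmas 4.3 and 4.4 secure these two requirements.

## 5. Applications to particular index sets

We begin with the model that prompted the question.

*Example 5.1* (water resources and pointwise constraints). In the reservoir model of [2, section 5], the variables are tuples of continuous functions on a compact interval. The constraints are indexed by finitely many copies of a set $\widetilde T$ of times. Their coefficients are built from evaluation at $t$ and integration up to $t$.

Taking for $D$ the tuples of Lipschitzian functions shows that the system is weakly Hölder with $\alpha=1$. Evaluations at distinct times are linearly independent. Hence Theorem 3.2(i) excludes the FM property whenever $\widetilde T$ is infinite, which recovers the "only if" part of [2, Proposition 5.3]. By Theorem 3.2(ii), if constraints are active at infinitely many times at a feasible point, then some linear cost minimized there fails (1.4).

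The same conclusions do not require Dirac measures. For example, consider

$$\int_\Omega k(t,s)x(s)\,ds\le b_t,\qquad t\in T\subset\mathbb R^d,\quad x\in L^2(\Omega),$$

where $t\mapsto k(t,\cdot)\in L^2(\Omega)$ is Hölder. Whatever the right-hand sides are, this system can have the FM property only if the kernel $k$ has finite rank.

On an interval we can identify exactly how much regularity forces finite rank.

**Proposition 5.2** (critical modulus of continuity). *Let $\omega\colon[0,1]\to[0,\infty)$ be continuous, concave, and strictly increasing with $\omega(0)=0$. There exists an FM system of infinite rank indexed by $[0,1]$ and satisfying $\|e_s-e_t\|\le c\,\omega(|s-t|)$ for some $c>0$ if and only if*

$$\lim_{r\downarrow0}\frac{\log\omega(r)}{\log r}=0. \tag{5.1}$$

*In that case the system can be chosen with Carathéodory number one.*

*Proof.* Equip $T=[0,1]$ with the metric $\omega(|s-t|)$. Under (5.1), for each $a>0$ we have $r\le\omega(r)^a$ for all small $r$. Lebesgue measure then satisfies (2.1) in the new metric, and so $\chi(T)=1$.

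If (5.1) fails, there are $\alpha>0$ and $r_j\downarrow0$ with $\omega(r_j)\le r_j^\alpha$. Then $T^N$ is covered by at most $(2/r_j)^N$ sets of diameter at most $r_j^\alpha$. Thus $\dim_HT^N\le N/\alpha$ for all $N$, and $\chi(T)=\infty$. Theorem 4.1 completes the proof. ∎

For example, $\omega(r)=1/\log(e^2/r)$ permits infinite rank, while no Hölder modulus does.

The next example shows that the dimension of $T$ alone does not decide the question. It uses the familiar device of interlacing digit positions; compare [14].

*Example 5.3* (every critical power occurs). Fix $N\ge2$. Put $\rho_n:=2^{-(n!)^3}$, and let $G_n$ be a set with $\rho_{n+1}^{-n}$ elements. For $i=1,\dots,N$, let $T_i$ be the product of those $G_n$ with $n\equiv i\pmod N$. The distance between two points of $T_i$ is $\rho_n$, where $n$ is the first index at which they differ. Let $T$ be the disjoint union of the $T_i$, with distance $1$ between different pieces. This is a compact metric space.

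The uniform product measure on $T_1\times\dots\times T_N=\prod_nG_n$ gives mass at most $\rho_{n+1}^n$ to each Borel set of diameter at most $\rho_{n+1}$. It therefore satisfies (2.1), and $T^N$ is not thin.

A product of $N-1$ pieces omits some $T_i$. For $n\equiv i\pmod N$, fix all its coordinates of index less than $n$. This covers the product by at most $\rho_n^{-Nn^2}$ sets of diameter at most $\rho_{n+1}=\rho_n^{(n+1)^3}$. Hence $\dim_HT^{N-1}=0$.

We conclude that $\dim_HT=0$ and $\chi(T)=N$. The space $T$ carries a Lipschitzian FM system of infinite rank with Carathéodory number $N$, and none with a smaller one.

Theorem 4.1 determines the least Carathéodory number over a given index set. An individual FM system need not have a finite one.

*Example 5.4* (no uniform bound on the number of multipliers). Partition $\mathbb N$ into singletons $\{j_m\}$ and sets $I_m$ of cardinality $m$, where $m\in\mathbb N$. Let $O_m$ consist of those $\xi\in[0,1]^{\mathbb N}$ for which

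$$\xi_{j_m}>\tfrac12,\qquad\xi_{j_l}<\tfrac12\ \text{ for all }l<m,\qquad 0<\xi_k<1\ \text{ for some }k\in I_m.$$

These sets are open, so $T:=[0,1]^{\mathbb N}\setminus\bigcup_mO_m$ is compact. Put $a_t^*:=(2^{-k}t_k)_k\in\ell_2$, and give $T$ the metric $\|a_s^*-a_t^*\|$.

A point of $O_m$ is a convex combination of the points obtained by replacing its $I_m$-coordinates by zeros and ones, and all those points belong to $T$. Thus the convex hull of $T$ is the whole cube. As in the proof of Theorem 4.1, system (4.1) has the FM property.

Now take $\xi$ with $\xi_{j_m}=1$ and $\xi_{j_l}=0$ for $l<m$. Every point of $T$ used with positive weight in a convex representation of $\xi$ has these same coordinates. Its $I_m$-coordinates must therefore be zeros and ones. Choose the $I_m$-part of $\xi$ outside the finitely many convex hulls of $m$ vertices of $[0,1]^m$, each of which has volume zero. Then at least $m+1$ terms are required.

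Consequently every linear cost minimized at the origin satisfies (1.4), but the number of multipliers needed is unbounded.
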